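# Training a Sigmoidal Network with One Input and Bounded Output Weights is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the loading problem for a network with one hidden layer is NP-hard already for a single real input. The number of hidden nodes varies, the classification has a fixed accuracy ε, and the output weights are bounded by a constant B > 4ε. The result holds for the standard sigmoid and for every increasing, analytic, efficiently computable sigmoid with a mild decay condition. With bounded output weights, it is also NP-hard to approximate the minimal squared error within an exponential factor. For the standard sigmoid, both problems can be solved in quasi-polynomial time if an inverse polynomial additive error is allowed.

## 1. Introduction

The difficulty of training a feedforward network is usually attributed to the dimension of its input. Blum and Rivest proved NP-completeness for three threshold nodes [4]. DasGupta, Siegelmann and Sontag treated the semilinear activation [5], Šíma the standard sigmoid under a condition on the output node [13], and Vu the squared error [15]. Hammer proved NP-hardness for the sigmoidal 3-node network with accuracy ε < 0.5 and output weights bounded by B ≥ 2 [9]. In all these results the input dimension grows.

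If the number of hidden nodes grows instead, two inputs can suffice. Megiddo showed this for separation by lines [11], and Froese and Hertrich for ReLU networks [6]. With two outputs, the latter problem is complete for the existential theory of the reals [3]. These reductions use lines which cross in the plane. Strong results are also known for sigmoids if the reduction may design the architecture [10].

With a single input nothing crosses, and a threshold network is trained by counting how often the label changes. We know of no hardness result for the standard architecture with one input and one hidden layer.

We will show that Hammer's problem is NP-hard in this case, for all rational ε and B in her range, if the number of hidden nodes varies (Theorem 3). A similar result holds for the squared error (Theorem 4). Thus a smooth activation is itself a source of hardness, independent of the dimension.

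The proof covers all activations which are admissible in the sense of Section 2. Hammer asked whether activations which make loading trivial, like those of Sontag [14], still do so under her restrictions. We give one for which loading changes from trivial to NP-hard (Corollary 6). Finally, for the standard sigmoid, an algorithm shows that the hardness depends on high precision, unless NP has quasi-polynomial algorithms (Theorem 7).

## 2. The loading problem

An activation $\sigma:\mathbb R\to\mathbb R$ is **admissible** if

- it is real analytic and strictly increasing, with limits 0 and 1,
- $|\sigma'(x)|,\ |\sigma''(x)|\le C(1+|x|)^{-1-\kappa}$ for some constants $C\ge1$ and $\kappa>0$,
- for rational $x$, the value $\sigma(x)$ can be computed to $p$ digits in time polynomial in $p$ and the length of $x$.

We may assume that $1/\kappa$ is an integer. Examples are $\mathrm{sgd}(x)=1/(1+e^{-x})$, the Gaussian distribution function, and tanh and arctan after normalizing their range.

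A **network with $k$ hidden nodes** computes
$$f(x)=\gamma+\sum_{i=1}^k\alpha_i\,\sigma(a_ix+b_i),\qquad x\in\mathbb R .$$
It has **weight restriction $B$** if all $|\alpha_i|<B$. The other parameters are arbitrary real numbers.

An instance of the **one-dimensional loading problem with accuracy ε and weight restriction $B$** consists of patterns $(x_1,y_1),\dots,(x_m,y_m)\in\mathbb Q\times\{-1,1\}$ in binary and a number $k$ in unary. The question is whether some network with $k$ hidden nodes and weight restriction $B$ satisfies $y_jf(x_j)>\varepsilon$ for all $j$.

For patterns with rational outputs, the **squared error** is $\sum_j(f(x_j)-y_j)^2$.

## 3. A geometric view

In this and the next section we scale the output so that $B=1$. A **node** is a function $\nu(x)=\alpha\sigma(ax+b)$ with $|\alpha|\le1$. It is monotone, and $|\nu'|\le C|a|$, $|\nu''|\le Ca^2$.

A steep node acts in one place only. Of two points $x,x'$, one has distance at least $|x-x'|/2$ from $-b/a$. Therefore
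$$\min\big(|\nu'(x)|,|\nu'(x')|\big)\le 4C\,|a|^{-\kappa}\,|x-x'|^{-1-\kappa}.\tag{1}$$

We will use the following **compactness property**. For fixed $u,D>0$, consider the nodes with $|\nu'|\ge u$ at two points of $[-3,3]$ at distance at least $D$. Their parameters lie in a compact set on which $a\ne0$. Indeed, $|a|\ge u/C$, inequality (1) bounds $|a|$ from above, and then the decay of $\sigma'$ bounds $|b|$.

For $\theta=(\alpha,a,b)$ denote the slope of the node by $\psi(\theta,x)=\alpha a\sigma'(ax+b)$. Fix rationals $A\in\,]0,0.1]$ and $b^0$ with $\sigma'(b^0)>0$. Put $\theta^0=(A,1,b^0)$ and $v(x)=\nabla_\theta\psi(\theta^0,x)$. Constants may depend on these choices. The first lemma says that finitely many slopes identify this reference node.

**Lemma 1** *There are rationals $q_1,q_2,q_3\in[1,2]$, a finite set $Q\subset[1,2]$ of rationals containing them, a closed ball $U$ around $\theta^0$ on which $0<\alpha<1.1A$ and $a>1/2$, and constants $\vartheta,Z>0$ with the following properties.*

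*(a) All $\psi(\theta^0,q_r)$ are positive, the $v(q_r)$ form a basis of $\mathbb R^3$, and $v(0)=\sum_r w_rv(q_r)$ with $w_1\ne0$ and $\rho:=1-w_1-w_2-w_3\ne0$.*

*(b) For $\theta\in U$ we have $|\theta-\theta^0|\le Z\max_r|\psi(\theta,q_r)-\psi(\theta^0,q_r)|$.*

*(c) Let $|\alpha|\le 1$. Assume that, for both $r=2$ and $r=3$, the function $\psi(\theta,\cdot)$ is within $\vartheta$ of $\psi(\theta^0,q_r)$ at some point within $\vartheta$ of $q_r$. Then $|a|\le Z$.*

*(d) If $|\alpha|\le1$ and $|\psi(\theta,q)-\psi(\theta^0,q)|\le\vartheta$ for all $q\in Q$, then $\psi(\theta,\cdot)=\psi(\theta',\cdot)$ for some $\theta'\in U$.*

**Proof:** With $\varphi(x)=\sigma'(x+b^0)$ we have $v=(\varphi,\ A(\varphi+x\varphi'),\ A\varphi')$. The functions $1,\varphi,\varphi',x\varphi'$ are linearly independent. For if $\beta_0+\beta_1\varphi+(\beta_2+\beta_3x)\varphi'=0$, then $x\to\infty$ gives $\beta_0=0$, a maximum of $\varphi$ gives $\beta_1=0$, and $\beta_2=\beta_3=0$ follows. By analyticity, the vectors $(1,v(q))$ with $q\in[1,2]$ span $\mathbb R^4$. Also $v(0)\ne0$.

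Consequently, none of the following analytic functions of $(q_1,q_2,q_3)$ vanishes identically:

- the product $\prod_r\psi(\theta^0,q_r)$,
- $\det(v(q_1),v(q_2),v(q_3))$ and $\det(v(0),v(q_2),v(q_3))$,
- the determinant of the four vectors $(1,v(x))$, $x=0,q_1,q_2,q_3$.

A rational triple at which all are nonzero satisfies (a). Since the $v(q_r)$ form a basis, (b) holds on a small ball $U$.

For small $\vartheta$, the compactness property puts all $\theta$ as in (c) into a compact set $\Theta$. This proves (c), also for any smaller $\vartheta$.

Now assume $\psi(\theta,\cdot)=\psi(\theta^0,\cdot)$. Substituting this identity shows, for any $\tilde\theta=(\tilde\alpha,\tilde a,\tilde b)$, that
$$\psi(\tilde\theta,\cdot)=\psi(\theta',\cdot)\quad\text{with}\quad\theta'=\big(\tilde\alpha A/\alpha,\ \tilde a/a,\ b^0+(\tilde b-b)/a\big).$$
If $\tilde\theta$ is close to $\theta$, then $\theta'\in U$. So the conclusion of (d) holds on an open set $V$ which contains all such $\theta$. For each point of the compact set $\Theta\setminus V$, the slope differs from $\psi(\theta^0,\cdot)$ at some rational $q\in[1,2]$. Finitely many $q$ suffice, and (d) follows after decreasing $\vartheta$. □

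Next we put $n$ such nodes on very different scales $L_i=R^i$. For $\theta_1,\dots,\theta_n\in U$ their total slope is
$$G(x)=\sum_{i=1}^n L_i^{-1}\psi(\theta_i,x/L_i).$$
Let $G^0$ be this function when all $\theta_i=\theta^0$. Put
$$d=G-G^0,\qquad z_{ir}=d(L_iq_r),\qquad e_i=(\theta_i-\theta^0)/L_i,\qquad u_i=\sum_{j\ge i}v(0)\cdot e_j .$$
We use maximum norms. The second lemma says that these nodes add: the deviation $d(0)$ is nearly a weighted sum of the deviations $z_{ir}$.

**Lemma 2** *Assume $R\ge2^{cn}$ for a sufficiently large constant $c$. Then $\|e\|\le2^{O(n)}\|z\|$. Further, with $E=R^{-\kappa}\|e\|+R^n\|e\|^2$,*
$$z_{ir}=v(q_r)\cdot e_i+u_{i+1}+O(nE),\tag{2}$$
$$\Big|\,d(0)-\sum_{i,r}\rho^{\,i-1}w_rz_{ir}\Big|\le2^{O(n)}E.\tag{3}$$

**Proof:** For $\theta\in U$ and $x\ge0$, the decay condition gives $|\nabla_\theta\psi(\theta,x)|=O((1+x)^{-\kappa})$. So node $j$ contributes $O(R^{-\kappa}|e_j|)$ to $z_{ir}$ if $j<i$, and $O(|e_j|)$ if $j>i$. By Lemma 1(b),
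$$|e_i|=O\Big(\|z\|+nR^{-\kappa}\|e\|+\sum_{j>i}|e_j|\Big).$$
Downward induction yields $\|e\|\le2^{O(n)}(\|z\|+R^{-\kappa}\|e\|)$, and the first claim follows.

For $j\ge i$ the argument $L_iq_r/L_j$ lies in $[0,2]$. By Taylor's formula, node $j$ contributes $v(L_iq_r/L_j)\cdot e_j+O(L_j|e_j|^2)$. For $j>i$ we have $v(L_iq_r/L_j)=v(0)+O(1/R)$. This proves (2). In the same way, $d(0)=u_1+O(nE)$.

Multiplying (2) by $w_r$ and summing over $r$ gives $u_i=\rho u_{i+1}+\sum_rw_rz_{ir}+O(nE)$. Since $u_{n+1}=0$, we obtain (3). □

## 4. Main theorem

**Theorem 3** *Let σ be admissible, and let ε and $B$ be fixed rationals with $0<4\varepsilon<B$. Then the one-dimensional loading problem with accuracy ε and weight restriction $B$ is NP-hard.*

**Theorem 4** *Let σ be admissible, and fix a rational $B>0$ and an integer $t\ge1$. Given $m$ rational patterns with one input, a number $k\le m$, and a rational $E_0>0$, it is NP-hard to distinguish the following cases for networks with $k$ hidden nodes and weight restriction $B$: some network has squared error at most $E_0$, or every network has squared error larger than $2^{m^t}E_0$.*

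SUBSET SUM asks, for positive integers $s_1,\dots,s_n,s$, whether $\sum\chi_is_i=s$ for some $\chi\in\{0,1\}^n$. It is NP-complete [7]. We first reduce it to the problem of attaining prescribed slopes, and then express slopes by patterns. As in [3, 6], parts of the instance force nodes until none is left over. As in [12], we work on a scale where smooth constraints are close to their Taylor approximations.

**Lemma 5** *Fix $A$ as in Section 3. From an instance of SUBSET SUM and an integer $\ell$ in unary, one can compute in polynomial time*

- *integers $K\le M=O(n)$, depending on $n$ only,*
- *rationals $0<\mu<\eta<\tau<1$ with $\tau\ge2^\ell M\eta$,*
- *rational pairs $(p_j,c_j)$, $1\le j\le M$, with $|c_j|\le2$ and $p_{j+1}-p_j\ge\mu$,*

*such that the following holds.*

*(a) If the instance is solvable, some sum $h$ of $K$ nodes, all with $|\alpha|<1$, satisfies $|h''|\le\mu^{-2}$ and, for all $j$,*
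$$|h'(p_j)-c_j|\le\eta,\qquad|h(p_{j+1})-h(p_j)|\le3A.$$

*(b) If a sum $h$ of $K$ nodes satisfies $|h'(\xi_j)-c_j|\le\tau$ for all $j$, at points with $|\xi_j-p_j|\le\mu$, then the instance is solvable.*

**Proof:** Let $N\ge n$ be the length of the instance. The notation $O^*$ hides a factor $2^{O(N)}$. With a constant $c$ which is large compared with all hidden constants, put
$$P=2^{cN+\ell},\quad R=P^{3/\kappa},\quad\zeta=R^{-4n},\quad\tau=\zeta/P,\quad\eta=\zeta/P^2,\quad\mu=\eta^{16/\kappa}.$$
Define $t_i=\zeta s_i/(w_1\rho^{\,i-1})$. Then $12\tau\le|t_i|=O^*(\zeta)$.

**Reduction:** We prescribe the slope $G^0(0)+\zeta s$ at 0, and the slope $G^0(L_iq_r)$ at $L_iq_r$ for all $i$ and $r=2,3$. These are the *direct* conditions.

At every other point $p=L_iq$ with $q\in Q$, the deviation from $G^0(p)$ shall lie in an *allowed set*. This set is
$$[-\tau,\tau]\cup[t_i-\tau,t_i+\tau]\ \text{ if }q=q_1,\qquad[-\sqrt\zeta,\sqrt\zeta]\ \text{ otherwise.}$$
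Its complement in $]-1,1[$ consists of two or three intervals, called *holes*. Each has length at least $10\tau$.

Give each hole $]u,u'[$ its own point $p'\in\{p,p+\eta,p+2\eta\}$. Prescribe the slope $G^0(p)+u$ at $p'$ and the slope $G^0(p)+u'$ at $p'+\mu$. These two slopes will force an extra node. Being monotone, that node can correct both only if they are missed in the same direction.

Let $K$ be $n$ plus the number of holes. All prescribed slopes are rounded to rationals, with error at most $\eta/10$. This takes polynomial time, since the required derivatives of σ can be computed by difference quotients.

**Part (a).** Let χ be a solution. For $i=n,\dots,1$ determine $e_i$ by
$$v(q_1)\cdot e_i+u_{i+1}=\chi_it_i,\qquad v(q_r)\cdot e_i+u_{i+1}=0\quad(r=2,3).$$
Then $\|e\|=O^*(\zeta)$, so $\theta_i=\theta^0+L_ie_i$ lies in $U$, and $E=O^*(\zeta/P^3)$. By (2) and (3), these $n$ nodes meet the direct conditions within $\eta/2$, and $|d(L_iq_1)-\chi_it_i|\le\eta$. Moreover $|d(x)|=O^*(\zeta)$ for all $x\ge0$. Hence $d(p)$ has distance at least $\tau/2$ from every hole at $p$.

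For a hole, let $r,r'$ be the amounts which must be added to $G$ at its two points. They have the same sign, their moduli lie in $[\tau/4,2]$, and they differ by at least τ. Assume $|r|<|r'|$; the other case is symmetric.

Let $x_0$ be a maximum of $\sigma'$, and choose $D>0$ with $\sigma'(x_0-D)=\sigma'(x_0)\,r/r'$. The bound on $\sigma''$ gives $D=\Omega(\tau)$, and the decay of $\sigma'$ gives $D=O(1/\tau)$. Add the node with
$$a=D/\mu,\qquad a(p'+\mu)+b=x_0,\qquad\alpha=r'/(a\sigma'(x_0))=O(\mu/\tau).$$
Its slopes at the two points are exactly $r$ and $r'$. All other $p_j$ have distance at least $\eta/2$ from these points, so its slope there is $O(|\alpha|/\eta)=O(\mu/\eta^2)$. Its second derivative is $O(1/(\tau\mu))$. Doing this for all holes gives a sum $h$ with the required bounds on $h'$ and $h''$.

Two consecutive points $p_j$ lie in $[0,3L_1]$ or in some $[L_{i-1},3L_i]$. On such an interval, at most two of the first $n$ nodes vary by more than $O(R^{-\kappa})$, and each of these varies by at most $1.1A$. The added nodes vary by $O(\mu/\tau)$. So $h$ varies by at most $3A$.

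**Part (b).** First we identify one node for each hole. The values of $h'$ at the two points $\xi_j$ of a hole differ by at least τ, and these points have distance at most $3\mu$. So the slopes of some node differ there by at least $\tau/K$. This node has $|\nu'|\ge\tau/(2K)$ at one of the two points. Also $3\mu Ca^2\ge\tau/K$, hence $|a|\ge\mu^{-1/4}$.

By (1), its slope at all remaining $\xi_j$ has modulus at most $16C\eta^2\le\eta/K$. In particular, different holes give different nodes. Remove these nodes, and let $h_0$ be the sum of the other $n$. Then $h_0$ meets the direct conditions within $2\tau$. For a hole with points $\xi_j,\xi_{j+1}$, the removed node is increasing or decreasing. Therefore
$$h_0'(\xi_j)\le c_j+2\tau\qquad\text{or}\qquad h_0'(\xi_{j+1})\ge c_{j+1}-2\tau.\tag{4}$$

Next we identify one node for each scale. Say that a node *belongs to $i$* if $L_i|\nu'|\ge1/P$ somewhere in $[L_i/2,3L_i]$. If it belonged to $i$ and to some $j<i$, then $|a|\ge1/(CPL_j)$. Inequality (1) would give $1/P=O(PR^{-\kappa})=O(P^{-2})$, which is false.

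On the other hand, the decay condition gives
$$L_iG^0(L_iq)=\psi(\theta^0,q)+O(nR^{-\kappa})\qquad(q\in Q).\tag{5}$$
Since $\psi(\theta^0,q_2)>0$, the direct condition at $L_iq_2$ shows that some node of $h_0$ belongs to $i$. Thus exactly one does. Write its slope as $L_i^{-1}\psi(\theta_i,x/L_i)$. Then
$$L_ih_0'(x)=\psi(\theta_i,x/L_i)+O(n/P)\qquad\text{on }[L_i/2,3L_i].\tag{6}$$

By (5), (6) and the direct conditions, Lemma 1(c) applies to each $\theta_i$. Consequently $|h_0''|\le1$, and $d=h_0'-G^0$ satisfies $|d|<1/2$. Moving each $\xi_j$ to its base point 0 or $L_iq$ changes $h_0'$ by at most $3\eta$. So the direct conditions hold at their base points within $3\tau$. By (4), every other $d(L_iq)$ is within $3\tau$ of its allowed set.

In particular, $|d(L_iq)|\le2\sqrt\zeta$ for all $q\in Q$. By (5), (6) and Lemma 1(d), we may assume $\theta_i\in U$. There is $\chi\in\{0,1\}^n$ with
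$$z_{i1}=\chi_it_i+O(\tau),\qquad z_{i2},z_{i3}=O(\tau),\qquad d(0)=\zeta s+O(\tau).$$
Lemma 2 gives $\|e\|=O^*(\zeta)$, and then (3) gives $s-\sum\chi_is_i=O^*(1/P)$. The left side is an integer, so it is 0. □

**Steep nodes.** Both theorems use the data of Lemma 5, a number $k\le9M$, and
$$\Delta=\mu^4,\qquad\lambda=\Delta^{5/\kappa}.$$
We take $\ell$ to be at least a large constant, and write $o(1)$ for terms which tend to 0 uniformly as $\ell$ grows. Note that $k\eta=o(1)$. For $h$ as in Lemma 5(a), we have $|h'-c_j|\le2\eta$ within distance $6\Delta$ of $p_j$.

Fix a constant $g>0$. If a network with $k$ nodes changes by at least $g$ on an interval $I$ of length at most $2\lambda$, then some node changes by at least $g/k$ in the same direction. Any such node has $|\nu'|\ge g/(2k\lambda)$ somewhere in $I$, hence $|a|\ge g/(2Ck\lambda)$. By (1),
$$|\nu'(x)|=O(k\Delta^3)\le\eta/k\qquad\text{if }x\text{ has distance at least }\Delta/2\text{ from }I.\tag{7}$$

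**Proof of Theorem 3:** Put $g=2\varepsilon/B<1/2$. After scaling and shifting the output, we need $|\alpha_i|<1$, $f>g$ at positive patterns, and $f<0$ at negative patterns.

The basic device consists of four points $-1,-r,r,1$ with labels $-,+,-,+$. We will choose $r$ so that one increasing node can produce both rises only if the rest of the network has a large enough slope.

Consider the smaller of the increments of $\sigma(ax+b)$, $a\ge0$, over $[-1,-r]$ and $[r,1]$. Since $g<1/2$, it exceeds $g$ for suitable $a,b$ and some rational $r=r_0>0$. By the compactness property, a fixed rational box contains all $(a,b)$ for which it is at least $g/2$ for some $r\in[r_0,1]$.

Let $\Phi(r)$ be its maximum over this box. Then Φ is Lipschitz, $\Phi(r_0)>g$, and $\Phi(1)=0$. If $\Phi(r)\ge g/2$, every increasing node gains at most $\Phi(r)$ on one of the two intervals. This includes the nodes with $\alpha,a<0$, because the intervals are mirror images.

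The value $\Phi(r)$ can be computed to $p$ digits in polynomial time. Indeed, on the relevant compact interval, Chebyshev interpolation approximates the analytic function σ within $2^{-p}$ by a polynomial of degree $O(p)$. Existential sentences over the reals in a fixed number of variables can be decided in time polynomial in the number, degrees and coefficient lengths of their polynomials [2]. So the maximum can be found by binary search.

Given $|c|\le2$, bisection now finds a rational $r\in[r_0,1]$ with $|\Phi(r)+\lambda(1-r)(c-4.5\eta)-g|\le\lambda^2$. Then $\Phi(r)=g+o(1)$, so $1-r$ is bounded away from 0, and
$$c-5\eta\ \le\ \frac{g-\Phi(r)}{\lambda(1-r)}\ \le\ c-4\eta.\tag{8}$$

Let $\beta>0$ be the minimum of $\sigma(b-a)$ and $1-\sigma(b+a)$ over the box. We apply Lemma 5 with a rational $A\le\min(\beta,g)/10$ and a large constant $\ell$.

**Reduction:** We use three kinds of gadgets at a position $x$:

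- A *switch* consists of $x-\lambda$ and $x+\lambda$ with opposite labels.
- A *lower probe for $c$* consists of $x-\lambda,\ x-r\lambda,\ x+r\lambda,\ x+\lambda$ with labels $-,+,-,+$, where $r$ satisfies (8).
- An *upper probe for $c$* is a lower probe for $-c$ with all labels reversed.

The substitution $f\mapsto g-f$ exchanges the two kinds of probes. For each $j$, put six gadgets at $p_j,p_j+\Delta,\dots,p_j+5\Delta$, with the labels
$$(-+)\quad(+-)\quad(-+-+)\quad(+-)\quad(-+)\quad(+-+-).$$
The third is a lower probe for $c_j$, and the sixth is an upper probe for $c_j$. Put $k=K+8M$.

**From a network to a subset.** Let $f$ load the patterns. As in (7), select one node for each switch, and one increasing and one decreasing node for each probe. Each has slope of modulus at most $\eta/k$ on all other gadgets, so these $8M$ nodes are distinct. Let $h$ be the sum of the other $K$ nodes.

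Consider the lower probe for $c_j$. On one of its two outer intervals, the selected increasing node gains at most $\Phi(r)$. The selected decreasing node gains nothing. The other selected nodes together gain at most $\eta\lambda(1-r)$. But $f$ gains more than $g$.

By (8) and the mean value theorem, $h'>c_j-6\eta$ somewhere on this interval. Likewise, $h'<c_j+6\eta$ somewhere in the upper probe. By continuity, $|h'(\xi_j)-c_j|\le6\eta\le\tau$ at some point with $|\xi_j-p_j|\le6\Delta\le\mu$. Lemma 5(b) gives a solution of SUBSET SUM.

**From a subset to a network.** Take $h$ from Lemma 5(a). For each lower probe add a node attaining $\Phi(r)$, rescaled to the probe and with output weight $1-\lambda^2$. For each upper probe add the negative of the corresponding node. Finally, add a step function at the centre of every gadget. All requirements are strict inequalities, so the steps can afterwards be replaced by sufficiently steep nodes. The total number of nodes is then $k$.

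We choose γ and the step heights from left to right. The *excess* at a pattern is $f-g$ if it is positive and $-f$ if it is negative. Every probe is preceded by two switches. We choose

- the step of the first switch so that its right point has excess $g/2$,
- the step of the second switch so that the first point of the probe has excess $\lambda^2$,
- the step of the probe so that its third point has excess $\lambda^2$.

The bias γ gives excess β to the very first pattern. It remains to check that all other excesses are positive and that all heights have modulus less than 1.

On a lower probe, $h$ and the nodes of the other probes have total slope at least $c_j-3\eta$, by (7). By (8), on each outer interval $f$ gains at least
$$(1-\lambda^2)\Phi(r)+\lambda(1-r)(c_j-3\eta)\ \ge\ g+\lambda(1-r)\eta-\lambda^2\ >\ g+\lambda^2 .$$
So the second and fourth points are correct. Upper probes are symmetric.

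The remaining estimates hold up to $o(1)$. The four points of a probe divide the variation of its smooth node into five parts $m_1,\dots,m_5$ with sum 1. Here $m_2,m_4\ge g$ and $m_1,m_5\ge\beta$. On the other gadgets this node is within $O((\lambda/\Delta)^\kappa)$ of its limits. Hence:

- The step of the probe has height $m_2+m_3\le1-g$.
- The preceding switch has excess $g/2$ on the left and $m_1\in[\beta,1-2g]$ on the right. Its height is $g$ plus these two excesses, so at most $1-g/2$.
- The following switch has excess $m_4+m_5-g\in[\beta,1-2g]$ on the left, up to a change of $h$ by at most $3A$. So this excess is at least $\beta-3A>0$, and the height is at most $1-g/2+3A<1$.

The very first switch obeys the same bound on its height. Thus the patterns can be loaded. □

**Proof of Theorem 4:** Apply Lemma 5 with $A=1/20$ and $\ell\ge(5M)^t$. Put $k=K+2M$ and $E_0=5M\eta^2\lambda^2$. For each $j$ take the five patterns
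$$(p_j-\lambda,\tfrac14),\quad(p_j,\tfrac12),\quad(p_j+\lambda,\tfrac14),\quad(p_j+\Delta,0),\quad(p_j+\Delta+\lambda,\ c_j\lambda).$$

Let SUBSET SUM be solvable. Take $h$ from Lemma 5(a), and add a step up at $p_j-\lambda$ and a step down at $p_j+\lambda$. A step may take any intermediate value at its own position, since $\sigma(a(x-x_0)+b)$ converges for $a\to\infty$ to a step with value $\sigma(b)$ at $x_0$.

We proceed from left to right, starting at level 0. The function arrives at $p_j-\lambda$ with modulus at most $3A+o(1)<1/4$. So two steps of height less than 1 fit the first four patterns exactly. The error at the fifth is at most $2\eta\lambda$. Sufficiently steep nodes therefore give squared error at most $E_0$.

Conversely, let the squared error be at most $2^\ell E_0$. Then every single error is at most $\tau\lambda/4$. So $f$ rises by at least $1/8$ on $[p_j-\lambda,p_j]$ and falls by at least $1/8$ on $[p_j,p_j+\lambda]$. Remove $2M$ distinct nodes as in (7), and let $h$ be the sum of the others. Its difference quotient on $[p_j+\Delta,p_j+\Delta+\lambda]$ is within $\tau/2+\eta\le\tau$ of $c_j$. By the mean value theorem, Lemma 5(b) applies. □

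Both theorems carry over to every fixed input dimension, by putting the patterns on a coordinate axis.

**Corollary 6** *There is an admissible activation for which two hidden nodes classify every consistent one-dimensional pattern set if accuracy and weights are unrestricted, while loading is NP-hard for all fixed rationals $0<4\varepsilon<B$.*

**Proof:** We vary Sontag's construction [14]. For a small rational $c>0$, the function $\sigma(x)=\mathrm{sgd}(x)+c\,e^{-x^2}\cos(\cosh x)$ is admissible, so Theorem 3 applies. The network $\sigma(ax)+\sigma(-ax)-1$ has the sign of $\cos(\cosh ax)$.

After a shift, assume $0<x_1<\dots<x_m$. For $a\in[a_0,a_0+1]$ and $a_0$ large, the phase $\cosh(ax_j)$ grows at a rate of order $e^{a_0x_j}$. While it passes through half a period, the next phase passes through more than two periods. Nested intervals therefore give a value $a$ with any prescribed signs. □

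## 5. Approximate training

The reductions depend on exponentially small differences. For the standard sigmoid, a polynomially small tolerance makes the problem much easier. The algorithm combines the compression of distant influences from the fast multipole method [8] with dynamic programming over a geometric decomposition, as in [1].

**Theorem 7** *Let $\sigma=\mathrm{sgd}$, and fix rationals $\varepsilon,B>0$. Given $m$ one-dimensional patterns with outputs in $[-1,1]$, a number $k$, and $\delta\in\,]0,1[$, put $T=\lceil2mk/\delta\rceil$. Each of the following can be found in time $2^{O(\log^3T)}$ times a polynomial in the input length, among networks with $k$ hidden nodes and weight restriction $B$:*

- *a network whose squared error is within δ of the infimum,*
- *a network with $y_jf(x_j)\ge\varepsilon-\delta$ for all $j$, if the patterns can be loaded with accuracy ε.*

**Proof:** It suffices to minimize, up to δ, the sum of the losses $(f(x_j)-y_j)^2$ or $\max(0,\varepsilon-y_jf(x_j))$. We may assume $|\gamma|\le kB+1+\varepsilon$ and that not all inputs are equal. Then all outputs are $O(k)$, and each loss has Lipschitz constant $O(k)$ on this range.

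Put $\omega=T^{-c}$ for a large constant $c$. We try all multiples of ω for γ and absorb γ into the losses. Values of nodes are computed within $\omega^2$, which does not affect the estimates.

**A finite set of nodes.** The lines $ax_j+b=i\omega$, for integers $|i|\le\omega^{-2}$, divide the $(a,b)$-plane into $T^{O(1)}$ open regions. Choose a rational point with $a\ne0$ in each, and combine it with all multiples of ω in $]-B,B[$ as output weights. Every node agrees on the inputs, within $O(\omega)$, with a member of the resulting set $\mathcal D$. So we only consider sums of at most $k$ members of $\mathcal D$.

**A tree.** Split the set of inputs at a largest gap, and continue recursively. This gives a binary tree of *blocks*. The *cell* of a block $S$ is the half-open interval between the midpoints of the two gaps adjacent to $S$. It is unbounded on a side without such a gap. If $S$ has diameter $D_S$, these gaps have length at least $D_S/m$.

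A node has *centre* $-b/a$ and *width* $1/|a|$. Assign it to the smallest block whose cell contains its centre and whose diameter is at least its width. If there is none, assign it to the root. Let $\mathcal D_S$ be the set of nodes assigned to $S$ or its descendants.

**Few interactions.** We claim that each of the following families is covered by $Y=2^{O(\log^3T)}$ sets of diameter less than $\omega/2$ in the maximum norm:

- the *incoming* functions of $S$, which are the sums of at most $k$ nodes outside $\mathcal D_S$, restricted to $S$,
- the *outgoing* functions of $S$, which are the sums of at most $k$ nodes in $\mathcal D_S$, restricted to the other inputs.

This is clear for the root and for single points. In general, note that $|\mathrm{sgd}(z)|<3$ if $|\mathrm{Im}\,z|\le1/2$ or $|\mathrm{Re}\,z|\ge1/2$. Suppose that every node of a sum has width at least $\varrho$, or has its centre at distance at least $\varrho$ from $x$. Then the sum is holomorphic and bounded by $3kB$ on the disc of radius $\varrho/2$ around $x$. On $[x-\varrho/4,x+\varrho/4]$ it is therefore described within $\omega/8$ by $O(\log T)$ scaled Taylor coefficients of $O(\log T)$ bits each.

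A node outside $\mathcal D_S$ has width larger than $D_S$ or has its centre outside the cell. So $O(\log m)$ such intervals, shrinking geometrically towards the ends of $S$, suffice for the incoming functions.

A node in $\mathcal D_S$ has its centre in the cell and width at most $D_S$. The other inputs have distance at least $D_S/(2m)$ from the cell. Up to distance $O(D_S\log T)$, they are covered by $O(\log T)$ such intervals. Beyond that distance, an outgoing function is constant within $\omega/8$ on each side. This proves the claim.

Consequently, we can compute a $k\omega$-net of the incoming functions with at most $(k+1)Y$ elements. We add one node at a time and keep a maximal ω-separated subset after each step.

Now consider sums of nodes assigned to $S$ itself. They are incoming for both children and outgoing for $S$. So the same procedure gives, for each number of nodes, at most $Y^3$ such sums which approximate all of them within $k\omega$ on all inputs.

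**Dynamic programming.** For a sum $f$ of at most $k$ nodes, let $f_S$ be its part from $\mathcal D_S$. For every block we construct a list of sums from $\mathcal D_S$ with the following property. For each $f$, the list contains a sum with as many nodes as $f_S$, such that substituting it for $f_S$ changes $f$ by at most $\delta_S$ outside $S$ and increases the loss on $S$ by at most $\delta'_S$.

For a single point, the list consists of the empty sum. For a block $S$ with children $S_1,S_2$, form all candidates with at most $k$ nodes from one entry of each child's list and one representative of the nodes assigned to $S$. For each number of nodes, divide the candidates into at most $Y$ groups, each of diameter at most $2\omega$ outside $S$. For each group and each incoming function in the net, keep one candidate with the smallest loss on $S$.

The list has at most $(k+1)^2Y^2$ entries. It has the required property with
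$$\delta_S=\delta_{S_1}+\delta_{S_2}+O(k\omega),\qquad\delta'_S=\delta'_{S_1}+\delta'_{S_2}+O(mk\,\delta_S).$$
The last term accounts for the error each child causes on the other, and for the errors of the nets. There are fewer than $m$ splits, so $\delta_S=O(mk\omega)$ and $\delta'_S=O(m^3k^2\omega)$. For large $c$, the best entry at the root is optimal within δ. □

## 6. Discussion

For $4\varepsilon<B$, a threshold network with one input needs exactly one hidden node for each change of label. Any admissible activation makes the same question NP-hard. The reason is that smooth nodes on very different scales overlap, so their slopes can add numbers, while the monotonicity of an extra node forces a binary choice.

For the standard sigmoid, Theorems 3 and 7 show where this difficulty lies. Deciding whether a given accuracy can be reached is NP-hard. Reaching it up to an inverse polynomial error is not, unless NP has quasi-polynomial algorithms.

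The bound on the output weights is essential for our proof, because it makes steep changes local. By Corollary 6, it cannot be dropped from Theorem 3 for all admissible activations. Whether it can be dropped for the standard sigmoid remains open. We have also not treated the range $4\varepsilon\ge B$ or piecewise linear activations, and we do not know whether the exact loading problem belongs to NP.
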